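# Topology Switching Against an Informed Attacker: A Lossy-Flow Menger Theorem for Generic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines which sets of misbehaving agents topology switching can expose in a second-order multi-agent system. The attacker knows every topology, sees each switch without delay and injects arbitrary signals, but cannot foresee the switches. The $s\ge2$ topologies are generic weightings of one graph, and measurements are exact.

Let each misbehaving agent supply up to one unit of flow. Let every other agent pass on the fraction $1/s$ of what it receives, with capacity one. We prove that, with true initial data, no nontrivial attack is stealthy for all switching signals if and only if every maximum flow to the monitored agents uses the whole supply. The largest unused supply of a maximum flow equals the number of independent stealthy attack channels. This is the switched counterpart of the disjoint-paths condition for fixed networks. On trees with one monitored agent it is Kraft's inequality. On grids, one healthy monitored agent and two topologies expose any set of misbehaving agents at mutual distance at least seven. For false initial data, we determine the required number of topologies to within one.

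**Index Terms**—Multi-agent system, topology switching, zero-dynamics attack, structured system, generalized flow.

## I. Introduction

In [1], Mao, Akyol and Zhang proposed to defend a multi-agent system by switching its communication topology on purpose. Their aim was to escape the limits that a fixed network places on the number of misbehaving agents. This paper computes how far those limits move when the attacker adapts to the switching.

For a fixed topology the limit is classical. The generic rank of a transfer matrix is the largest number of vertex-disjoint paths from inputs to outputs [2]. Hence attacks by a set $K$ are generically detectable exactly when $|K|$ disjoint paths join $K$ to the monitored agents [3], [4]. Menger's theorem turns such statements into connectivity conditions; see also [5]. In particular, the defender needs one monitored agent for every misbehaving one.

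Teixeira et al. [6] showed that changing the dynamics can reveal a zero-dynamics attack (ZDA). The condition of [1] asks for a monitored agent in each component of the graph of links whose weights change. It concerns one exponential attack signal that continues across the switches. Mao et al. [7] allowed exponential signals that are paused, updated and resumed. Neither model covers an attacker who applies a different feedback in each topology.

For given weights, such an attacker is described by a robust controlled invariant subspace [8], [9]. That description gives a numerical test, but does not say which graphs are secure. For switched structured systems, graph conditions have been obtained for controllability [10], [11], for observability with unknown inputs [12], [13], and for disturbance decoupling through graph notions of invariance [14]. To our knowledge, no counterpart of the disjoint-paths theorem was known for the robust controlled invariant subspace. Table I compares the conditions.

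**Table I. Conditions for detectability**

| Reference | Topology | Attack signal | Condition |
|---|---|---|---|
| [2]–[4] | fixed, generic | arbitrary | disjoint paths from all misbehaving agents |
| [1] | switching | one exponential | a monitored agent in each component of the union difference graph |
| This paper | $s$ generic weightings, unpredictable switching | arbitrary, causal | every maximum flow with gain $1/s$ uses the whole supply |

There are four contributions.

- For generic weightings of a common graph and true initial data, we give a necessary and sufficient condition for detectability, and count the stealthy channels when it fails (Theorem 1). Both are computable in polynomial time.
- In the same setting, we show that the capacity of a monitored agent can grow exponentially with its distance from the attackers. Against the worst placement, it grows at most linearly in $s$ (Corollaries 1 and 2).
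- When the attacker also falsifies the initial data, as in a ZDA, one further generic topology suffices, under a connectivity condition that is also necessary (Theorem 2).
- We give a random switching law that realizes these guarantees and preserves consensus for damped agents (Theorem 3).

The main proof unfolds the system along the tree of switching histories. Each weight then occurs exponentially many times, so the usual matching argument for generic rank does not apply. We use an optimal dual flow solution to make the unfolded system block triangular, with each link confined to one layer of each diagonal block. Rado's theorem then applies layer by layer. The use of tight dual constraints is borrowed from Murota's combinatorial relaxation [15].

Sections II and III contain the preliminaries and the problem formulation. Section IV characterizes detectability, and Section V gives the detection algorithm. Examples and conclusions follow in Sections VI and VII.

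## II. Preliminaries

### A. Notation

The available links form a simple undirected graph $G=(V,E)$ with $n$ agents. We write $i\sim j$ for adjacency and $\operatorname{dist}$ for graph distance. For $S\subseteq V$, $\mathbb R^S$ is the subspace of vectors supported on $S$, and $x_S$ is the restriction of $x$ to $S$. The *nullity* of a homogeneous linear system is the dimension of its solution space.

Topology $r\in\{1,\dots,s\}$ assigns a weight $a^r_{ij}=a^r_{ji}$ to each link. Its Laplacian is given by
$$(L_rx)_j=\sum_{i\sim j}a^r_{ij}(x_j-x_i).$$

A statement holds for *generic* weights if it holds outside a Lebesgue null subset of $\mathbb R^{s|E|}$. It then holds for almost all positive weights. If a matrix depends polynomially on the weights, its generic nullity is at most its nullity at any particular point.

### B. Generic Vectors in Subspaces

We use the deficiency form of Rado's theorem.

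**Lemma 1** ([16], [17]). *Let $U_1,\dots,U_m$ be subspaces of a finite-dimensional real vector space. For generic $u_i\in U_i$ and every $Q\subseteq\{1,\dots,m\}$,*
$$\dim\operatorname{span}\{u_i:i\in Q\}=\min_{S\subseteq Q}\Big(|Q\setminus S|+\dim\sum_{i\in S}U_i\Big).$$

## III. Problem Formulation

### A. System in the Absence of Attacks

The agents obey
$$\dot x=v,\qquad \dot v=-\gamma v-L_{\sigma(t)}x,\qquad y=x_M. \tag{1}$$
Here $M$ is the set of monitored agents and $\gamma\ge0$. The protocols of [1] and [7] have $\gamma=0$ and $\gamma=1$, respectively. A switching signal $\sigma$ is right-continuous, with finitely many switches in bounded time.

### B. System in the Presence of Attacks

Let $K$ be the set of misbehaving agents. The agents in $H=V\setminus K$ are called *healthy*. The attacker adds a signal $g(t)\in\mathbb R^K$ to the accelerations.

The defender runs a copy of (1) from the reported initial data. The difference $e$ between the true and the predicted positions satisfies
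$$\ddot e=-\gamma\dot e-L_{\sigma(t)}e+g. \tag{2}$$
The attack-detection signal is $e_M$. We put $z=(e,\dot e)$, and call the initial data *true* if $z(0)=0$.

**Assumption 1.** The attacker knows all the weights and the past and current values of $\sigma$, but not its future. Formally, an *attack* consists of $z(0)$ and a map $\sigma\mapsto g^\sigma$ into locally integrable signals. If $\sigma=\sigma'$ on $[0,t)$, then $g^\sigma=g^{\sigma'}$ almost everywhere on $[0,t)$. When $\sigma$ is random, $g$ is progressively measurable.

**Assumption 2.** The defender chooses $\sigma$ and observes $e_M$ exactly. It knows neither $K$ nor when the attack starts.

**Definition 1.** An attack is *stealthy* if $e_M\equiv0$ for every $\sigma$, and *trivial* if $e\equiv0$ for every $\sigma$. The set $K$ is *detectable* if every stealthy attack with true initial data is trivial. It is *strongly detectable* if every stealthy attack is trivial.

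### C. Stealthy Attacks

Define
$$\mathcal Z_0=\{x:x_M=0\},\qquad \mathcal Z_{\ell+1}=\{x\in\mathcal Z_0:L_rx\in\mathcal Z_\ell+\mathbb R^K\text{ for all }r\}. \tag{3}$$
The sequence decreases and is constant from $\ell=n$ on. Its limit $\mathcal Z$ is the largest robust controlled invariant subspace in $\mathcal Z_0$ [8]. Put
$$\delta_\ell=\dim(\mathcal Z_\ell\cap\mathbb R^K),\qquad \delta=\dim(\mathcal Z\cap\mathbb R^K).$$
Choose linear maps $F_r:\mathbb R^V\to\mathbb R^K$ with $(F_r-L_r)\mathcal Z\subseteq\mathcal Z$. The following proposition adapts standard geometric arguments to Definition 1.

**Proposition 1.** *For arbitrary weights and $s\ge1$:*

*i) The stealthy attacks are exactly those with $z(0)\in\mathcal Z\times\mathcal Z$ and $g=F_\sigma e+b$, where $b(t)\in\mathcal Z\cap\mathbb R^K$ almost everywhere.*

*ii) $K$ is detectable if and only if $\delta=0$, and strongly detectable if and only if $\mathcal Z=\{0\}$.*

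*iii) If $K$ is detectable, then $|K|\le|M|+(s-1)|H|$.*

*Proof:* See Appendix A.

Thus $\delta$ is the number of scalar signals that a stealthy attacker may choose freely.

**Remark 1.** The attacker in [1] knows the dwell times. When signals are arbitrary, they must be withheld. Suppose that topology $r$ is known to stay active on an interval, and that $K$ is not detectable for that topology alone. Returning $z$ to zero imposes only finitely many linear conditions on $b$. So a nonzero attack fits inside the interval and leaves $e_M\equiv0$. By Proposition 1 iii) with $s=1$, this is possible whenever $|K|>|M|$.

## IV. Detectability of Causal Attacks

From now on $s\ge2$. This section answers the question: *for which $G$, $M$, $K$ and $s$ is $\delta$ generically zero?*

### A. Lossy Flows

**Definition 2.** A *lossy flow* $f$ consists of amounts $f_{ij}\ge0$ sent from agents $i$ to healthy neighbors $j$, and amounts $o_i\ge0$ delivered at agents $i\in M$. We set $o_i=0$ for $i\notin M$. The *loads* $\phi_i=o_i+\sum_jf_{ij}$ must satisfy
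$$\phi_i\le1\quad(i\in V),\qquad \phi_j=\frac1s\sum_{i\sim j}f_{ij}\quad(j\in H). \tag{4}$$
The *value* and the *idle supply* of $f$ are
$$\operatorname{val}(f)=\sum_{i\in M}o_i,\qquad \operatorname{idle}(f)=\sum_{k\in K}(1-\phi_k).$$
A *maximum flow* is a lossy flow of largest value.

For $0\le\varepsilon\le1$, let
$$\Phi(\varepsilon)=\max_f\,\big[\operatorname{val}(f)+\varepsilon\operatorname{idle}(f)\big].$$

**Theorem 1.** *For every $G$, $M$, $K$ and $s\ge2$, and for generic weights,*
$$\delta=\max\{\operatorname{idle}(f):f\text{ is a maximum flow}\}. \tag{5}$$
*In particular, $K$ is detectable if and only if*
$$\text{every maximum flow has }\phi_k=1\text{ for all }k\in K. \tag{6}$$
*Moreover, all the numbers $\delta_\ell$ are determined by*
$$\Big(1-\frac1s\Big)\sum_{\ell=0}^{N-1}s^{-\ell}\delta_\ell=|K|-\Phi(s^{-N}),\qquad N\ge1. \tag{7}$$

The right side of (5) is found by solving two linear programs of size $O(n+|E|)$. There are finitely many sets $K$, so one generic choice of weights serves all of them.

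### B. Proof of the Detectability Condition

We need two lemmas. The first describes the dual of the flow problem.

An *$\varepsilon$-potential* is a pair $p\in[\varepsilon,1]^V$, $q\in[\varepsilon,1]^H$ with
$$p_i=1\ \ (i\in M),\qquad p_j\ge q_j\ \ (j\in H),\qquad p_i\ge q_j/s\ \ (j\in H,\ i\sim j). \tag{8}$$
Write $p(S)=\sum_{i\in S}p_i$, and likewise for $q$. The *cost* of the potential is $p(V)-q(H)$. Expanding with (4) gives, for every flow,
$$\begin{aligned}
&p(V)-q(H)-\operatorname{val}(f)-\varepsilon\operatorname{idle}(f)\\
&\quad=\sum_{i,j}f_{ij}\Big(p_i-\frac{q_j}s\Big)+\sum_{j\in H}(p_j-q_j)(1-\phi_j)+\sum_{k\in K}(p_k-\varepsilon)(1-\phi_k).
\end{aligned} \tag{9}$$
Every term on the right is nonnegative.

**Lemma 2.** *The least cost of an $\varepsilon$-potential is $\Phi(\varepsilon)$. If $\varepsilon=s^{-N}$, it is attained by a potential whose entries are integer powers of $s$.*

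*Proof:* See Appendix B.

The second lemma concerns systems in which each coefficient belongs to one layer. A *word* is a finite sequence of topology indices. We write $|w|$ for its length, $\varnothing$ for the empty word, and $wr$ for $w$ followed by $r$.

Let $C_0,\dots,C_D$ be disjoint subsets of $V$, and let $R_0,\dots,R_D$ be another family of disjoint subsets. Their *layered system* has unknowns $x_i(w)$ for $i\in C_d$ and $|w|=d$. Its equations are
$$\begin{aligned}
\mathbf 1[j\in C_0]\,x_j(\varnothing)&=0 &&(j\in R_0),\\
\mathbf 1[j\in C_d]\,x_j(wr)+\sum_{i\in C_{d-1},\,i\sim j}b^r_{ji}\,x_i(w)&=0 &&(j\in R_d,\ |wr|=d).
\end{aligned} \tag{10}$$
The coefficients $b^r_{ji}$ are independent parameters, but they do not depend on $w$.

**Lemma 3.** *There are real coefficients and sets $S_d\subseteq C_d$, $T_d\subseteq R_d$ such that:*

*i) $T_d$ contains $S_d\cap R_d$ and, for $d\ge1$, every agent of $R_d$ adjacent to an agent of $S_{d-1}$;*

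*ii) the nullity of (10) is $\sum_ds^d(|S_d|-|T_d|)$.*

*Proof:* See Appendix C.

*Proof of Theorem 1:* Fix $N\ge1$.

**Step 1: unfolding.** Consider the words of length at most $N-1$. The *height* of $w$ is $h(w)=N-1-|w|$, so there are $s^{N-1-\ell}$ words of height $\ell$.

Introduce unknowns $x_i(w)$ for $i\notin M$, and put $x_i(w)=0$ for $i\in M$. For each $j\in H$ and each word, impose one equation:
$$x_j(\varnothing)=0,\qquad x_j(wr)-(L_rx(w))_j=0. \tag{11}$$
We call these the equations $(j,\varnothing)$ and $(j,wr)$.

By induction on height, every solution has $x(w)\in\mathcal Z_{h(w)}$. Conversely, all solutions can be built from the root. The vector $x(\varnothing)$ is arbitrary in $\mathcal Z_{N-1}\cap\mathbb R^K$. Given $x(w)\in\mathcal Z_{\ell+1}$ at height $\ell+1$, the vector $x(wr)$ is arbitrary in $\mathcal Z_\ell\cap(L_rx(w)+\mathbb R^K)$. By (3), this set is a nonempty coset of $\mathcal Z_\ell\cap\mathbb R^K$. Hence the nullity of (11) is
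$$\nu=\sum_{\ell=0}^{N-1}s^{N-1-\ell}\delta_\ell. \tag{12}$$

**Step 2: a triangular form.** By Lemma 2, some optimal $s^{-N}$-potential has the form $p_i=s^{-\alpha_i}$, $q_j=s^{-\beta_j}$ with integer *levels* $\alpha_i,\beta_j$. In terms of levels, the constraints are
$$\begin{gathered}
0\le\alpha_i,\beta_j\le N,\qquad \alpha_i=0\ \ (i\in M),\\
\alpha_j\le\beta_j\ \ (j\in H),\qquad \alpha_i\le\beta_j+1\ \ (j\in H,\ i\sim j).
\end{gathered} \tag{13}$$
For $i\notin M$ and $j\in H$, call $(i,j)$ *tight* if $i=j$ and $\alpha_i=\beta_j$, or if $i\sim j$ and $\alpha_i=\beta_j+1$.

Give the unknown $x_i(w)$ the *index* $h(w)-\alpha_i$, and the equation $(j,w)$ the index $h(w)-\beta_j$. An equation $(j,wr)$ of index $\kappa$ can involve only the following unknowns:

- $x_j(wr)$, of index $\kappa+\beta_j-\alpha_j\ge\kappa$;
- $x_i(w)$ with $i\sim j$, of index $\kappa+\beta_j+1-\alpha_i\ge\kappa$;
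- $x_j(w)$, of index $\kappa+\beta_j+1-\alpha_j>\kappa$.

A root equation has at most a term of the first kind. So (11) is block triangular with respect to the index. Let $\nu_\kappa$ be the nullity of the diagonal block of index $\kappa$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks, so
$$\nu\le\sum_\kappa\nu_\kappa. \tag{14}$$

Let $\Delta_\kappa$ be the number of unknowns minus the number of equations of index $\kappa$. Put $\Delta=\sum_{\kappa<0}\Delta_\kappa$. Counting by height gives
$$\Delta=\sum_{i\in V}\sum_{\ell<\alpha_i}s^{N-1-\ell}-\sum_{j\in H}\sum_{\ell<\beta_j}s^{N-1-\ell}
=\frac{s^N}{s-1}\big(|K|-\Phi(s^{-N})\big). \tag{15}$$
Unknowns of negative index occur only in equations of negative index. Setting all other unknowns to zero shows that $\nu\ge\Delta$ for all weights.

**Step 3: the diagonal blocks are layered.** Fix $\kappa$. For $0\le d\le N-1$, put
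$$C_d=\{i\notin M:\alpha_i=N-1-\kappa-d\},\qquad R_d=\{j\in H:\beta_j=N-1-\kappa-d\}.$$
Their unions are
$$C=\{i\notin M:0\le\kappa+\alpha_i\le N-1\},\qquad R=\{j\in H:0\le\kappa+\beta_j\le N-1\}.$$
By Step 2, the block of index $\kappa$ is the layered system (10) with $b^r_{ji}=a^r_{ij}$. The diagonal entries of the Laplacians do not occur in it.

No link occurs in both directions either. Indeed, $\alpha_i=\beta_j+1$ and $\alpha_j=\beta_i+1$ would contradict $\alpha_i\le\beta_i$ and $\alpha_j\le\beta_j$. The coefficients of the block are therefore independent parameters.

Apply Lemma 3, and let $S=\bigcup_dS_d$ and $T=\bigcup_dT_d$. For generic weights,
$$\nu_\kappa\le s^{N-1-\kappa}\big(p(S)-q(T)\big). \tag{16}$$
Part i) of the lemma says that
$$(i,j)\text{ tight},\ \ i\in S,\ \ j\in R\quad\Longrightarrow\quad j\in T. \tag{17}$$

**Step 4: using optimality.**

*Case One: $\kappa\ge0$.* Let $(i,j)$ be tight with $i\in S$. Then $0\le\kappa+\beta_j\le\kappa+\alpha_i\le N-1$. So $j\in R$, and $j\in T$ by (17). Also, $\alpha$ on $S$ and $\beta$ on $T$ are at most $N-1$.

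Raising these levels by one therefore preserves (13). It changes the cost by $-(1-1/s)(p(S)-q(T))$. Optimality gives $p(S)\le q(T)$, and (16) gives $\nu_\kappa=0$.

*Case Two: $\kappa<0$.* Let $(i,j)$ be tight with $j\in R\setminus T$. Then $0\le\kappa+\beta_j\le\kappa+\alpha_i\le N-1$, because $\alpha_i\le N$. So $i\in C$, and $i\notin S$ by (17). Also, $\alpha$ on $C\setminus S$ and $\beta$ on $R\setminus T$ are at least $-\kappa\ge1$.

Lowering these levels by one therefore preserves (13). It changes the cost by $(s-1)(p(C\setminus S)-q(R\setminus T))$, which must be nonnegative. By (16),
$$\nu_\kappa\le s^{N-1-\kappa}\big(p(C)-q(R)\big)=\Delta_\kappa.$$

The two cases and (14) give $\nu\le\Delta$ for generic weights. Hence $\nu=\Delta$, and (7) follows from (12) and (15). A countable union of null sets is null, so (7) holds generically for all $N$ at once.

**Step 5: the limit.** Since $\delta_\ell=\delta$ for $\ell\ge n$, equation (7) gives
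$$\Phi(s^{-N})=\text{const}+\delta s^{-N}\qquad(N\ge n).$$
The flows form a polytope. So for small $\varepsilon$, the function $\Phi$ is affine, and its slope is the largest idle supply of a maximum flow. Comparing slopes proves (5). Proposition 1 then gives (6). ∎

**Remark 2.** The proof does not use the values of the diagonal entries, and symmetry is only an obstacle in it. Equations (5) and (7) therefore also hold for $s$ independent generic matrices with a common directed sparsity pattern. One reads $i\sim j$ as "$x_i$ enters equation $j$", with $i\ne j$. In this form, (7) is a switched analogue of the graph description of the structure at infinity [18].

### C. Number and Placement of Misbehaving Agents

A *healthy path* from $i$ is a path from $i$ to $M$ whose agents, except possibly $i$, are healthy. It may have length zero.

**Corollary 1.** *Let the weights be generic.*

*i) Suppose that every $k\in K$ has a healthy path, and choose a shortest one $P_k$. Then $K$ is detectable if*
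$$\sum_{k\in K:\ j\in P_k}s^{-\operatorname{dist}(k,j)}\le1 \tag{18}$$
*for every $j\in H$.*

*ii) Let $G$ be a tree and $M=\{m\}$, and let $P_k$ be the path from $k$ to $m$. Then $K$ is detectable if and only if (18) holds for every $j\in V$.*

*Proof:* i) Send one unit from each $k$ along $P_k$. By (18), this is a lossy flow.

Let $\ell_i$ be the length of a shortest healthy path from $i$, with $\ell_i=n$ if there is none. Then $p_i=s^{-\ell_i}$ and $q_j=p_j$ define an $s^{-n}$-potential. Its cost is $\sum_{k\in K}s^{-\ell_k}$, which is the value of our flow. By (9), our flow is maximum, and no maximum flow has idle supply.

ii) At $j\in K$, inequality (18) says that $j$ lies on no other path $P_k$. So all the paths are healthy, and sufficiency follows from i).

Conversely, let $K$ be detectable. A maximum flow then attains $\Phi(\varepsilon)$ for small $\varepsilon>0$. Take an optimal $\varepsilon$-potential. By (9), $f_{ij}>0$ implies $p_i=q_j/s<p_j$. So no link carries flow in both directions.

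Suppose that some link carries flow away from $m$, and take a deepest such link. Its far end is healthy, unmonitored and has positive load. But it can send neither to its parent nor to a child, a contradiction.

Thus all flow moves toward $m$. Every misbehaving agent supplies one unit, and flow enters only healthy agents. Hence the left side of (18) equals $\phi_j\le1$. ∎

Inequality (18) is Kraft's inequality for codeword lengths over an alphabet of $s$ letters. The next result treats the worst placement.

**Corollary 2.** *i) If $G$ is $\mu$-connected and the weights are generic, then every $K\subseteq V\setminus M$ with $|K|\le\min(\mu,s|M|)$ is detectable.*

*ii) If $n>(s+1)|M|$, then for any weights, some $K\subseteq V\setminus M$ with $|K|\le s|M|+1$ is not detectable.*

*Proof:* i) Suppose that a maximum flow has $\phi_k<1$ for some $k\in K$. Take an optimal $0$-potential, and put
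$$U=\{i:p_i=0\},\qquad S=\{j\in H:q_j=0<p_j\}.$$
By (9), we have $k\in U$ and $\phi_j=1$ on $S$. Also, all flow into $(U\cap H)\cup S$ comes from $U$. Hence
$$\sum_{i\in U}\phi_i\ge s\sum_{j\in U\cap H}\phi_j+s|S|.$$
Since $\phi_k<1$, this gives $|K\cap U|>s|S|$.

By (8), every neighbor of $U$ outside $U$ lies in $B=S\cup(K\setminus U)$. We have $|B|<|K|\le\mu$. Moreover $|S|<|M|$, and $M$ is disjoint from $U$ and $K$. So some monitored agent lies outside $U\cup B$. The set $B$ separates it from $k$, which contradicts $\mu$-connectivity.

ii) Stack the blocks of $L_1,\dots,L_s$ with rows $M$ and columns $V\setminus M$ into a matrix $P$. It has $s|M|$ rows. Let $K$ consist of a column basis of $P$ and one more column. Then $\mathcal Z_1=\ker P$ and $\mathcal Z_1+\mathbb R^K=\mathcal Z_0$. Hence $\mathcal Z=\mathcal Z_1$ and $\delta=1$. ∎

### D. False Initial Data

A ZDA also uses false initial data. To exclude it we need a second condition:
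$$\text{every component of }G-K\text{ contains a monitored agent.} \tag{19}$$

**Theorem 2.** *If $K$ is strongly detectable with $s$ generic topologies, then (6) and (19) hold. Conversely, if (6) holds for $s$ and (19) holds, then $K$ is strongly detectable with $s+1$ generic topologies.*

*Proof:* See Appendix D.

**Remark 3.** Assume (19), and let $s^*$ be the least $s\ge2$ satisfying (6), if there is one. The least $s\ge2$ giving generic strong detectability is then $s^*$ or $s^*+1$.

Both values occur. Take a star with a healthy monitored center and $s^*$ misbehaving leaves. With $s^*$ topologies, $\mathcal Z_1=\{0\}$. If a healthy leaf is added, $s^*$ is unchanged, but $\mathcal Z=\mathcal Z_1$ is a line. We do not have a graph criterion that separates the two cases in general.

## V. Attack Detection Algorithm

Definition 1 refers to all switching signals. This section shows that one random signal can play their role.

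**Algorithm 1: Random Topology Switching**

*Input:* a connected graph $G$, the set $M$, an integer $s\ge2$, a damping $\gamma>0$ and a rate $\rho>0$.

1. Draw the weights independently from a density on $(0,\infty)$.
2. Multiply them by a common constant so that $\lambda_{\max}(L_r)<\gamma^2$ for all $r$.
3. Run the system and its copy (1), starting from any topology.
4. At each point of a Poisson process of rate $\rho$, switch both to an independent, uniformly drawn topology.
5. Raise an alarm if $e_M(t)\ne0$.

Line 2 does not change the subspaces (3).

**Theorem 3.** *For almost every draw of the weights in Algorithm 1, and for every $K$, the following hold.*

*i) If (6) holds, then every attack with true initial data either has $e\equiv0$ almost surely or raises the alarm with positive probability. If (6) fails, some nontrivial attack with true initial data never raises it.*

*ii) Let $K$ be strongly detectable, and let the attack satisfy $|g(t)|\le c(1+|z(t)|)$ for some constant $c$. Then, almost surely, either $z(t)\to0$ or $\limsup_{t\to\infty}|e_M(t)|>0$.*

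*iii) Without attacks, the positions reach consensus and the velocities tend to zero, for every switching signal.*

The growth condition in ii) covers bounded signals and topology-dependent linear feedback of $z$. The defender need not know $c$.

*Proof:* We first show that, for any $T>0$,
$$e_M=0\text{ on }[0,T]\text{ a.s.}\quad\Longrightarrow\quad e(t)\in\mathcal Z\text{ on }[0,T]\text{ a.s.} \tag{20}$$
Suppose that $e(t)\in\mathcal Z_\ell$ on $[0,T]$ almost surely. By (2) and right-continuity, $L_{\sigma(t)}e(t)\in\mathcal Z_\ell+\mathbb R^K$ for all $t<T$.

The times at which $r$ is drawn form a Poisson process of rate $\rho/s$. The indicator of $L_re(t)\notin\mathcal Z_\ell+\mathbb R^K$ vanishes at all such times before $T$. It is predictable, because $e$ is continuous and adapted. The compensation formula [19] therefore gives
$$\mathbb E\int_0^T\mathbf 1\big[L_re(t)\notin\mathcal Z_\ell+\mathbb R^K\big]\,dt=0.$$
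By continuity, $e(t)\in\mathcal Z_{\ell+1}$ on $[0,T]$. Induction proves (20).

*Proof of i):* Suppose that (6) holds and that the alarm has probability zero. By (20) and (2), $g-F_\sigma e\in\mathcal Z\cap\mathbb R^K=\{0\}$. With $z(0)=0$, this forces $e\equiv0$. The second claim follows from Theorem 1 and Proposition 1.

*Proof of ii):* We claim that for each $B>0$ there is $\theta>0$ with the following property. For any initial topology, if $|z(0)|=1$ and $|g|\le B$ on $[0,1]$, then
$$\mathbb P\Big(\max_{[0,1]}|e_M|\ge\theta\Big)\ge\theta. \tag{21}$$

Otherwise there is a sequence of such attacks with $e_M\to0$ in $L^2(\mathbb P\otimes dt)$, since the trajectories are uniformly bounded. Pass to a subsequence with a fixed initial topology, with $z(0)$ convergent, and with $g$ weakly convergent in the Hilbert space of progressively measurable square-integrable processes.

The map $(z(0),g)\mapsto e_M$ is bounded and linear. So the limit has $e_M=0$ almost surely and $|z(0)|=1$. This contradicts (20), because $\mathcal Z=\{0\}$.

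Now fix $\eta>0$. If $|z(\tau)|\ge\eta$, Grönwall's inequality gives $|g|\le B|z(\tau)|$ on $[\tau,\tau+1]$, with $B$ independent of $\tau$. Condition on the past at time $\tau$ and rescale. By the Markov property and (21), the event $\max_{[\tau,\tau+1]}|e_M|\ge\theta\eta$ has conditional probability at least $\theta$.

Apply Lévy's conditional Borel–Cantelli lemma [19] along $\tau\in\tau_0+\mathbb N$, for all rational $\tau_0\ge0$ and $\eta>0$. Almost surely, $e_M(t)\to0$ implies that $z\to0$ along each of these sequences. Since $|\dot z|\le c'(1+|z|)$ for some constant $c'$, taking finer and finer grids of offsets gives $z(t)\to0$.

*Proof of iii):* The mean velocity decays like $\exp(-\gamma t)$. Project $x$ and $v$ orthogonally to the all-ones vector, and put $u=2v/\gamma$. Along (1),
$$\frac{d}{dt}\,\frac{|x|^2+|x+u|^2}{2}=-\frac1{2\gamma}u^\top(\gamma^2I-L_\sigma)u-\frac2\gamma\Big(x+\frac u2\Big)^{\!\top}L_\sigma\Big(x+\frac u2\Big).$$
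The right side is negative definite on the projected space for each of the $s$ topologies. Hence the disagreement decays exponentially. ∎

## VI. Examples

All examples have one healthy monitored agent $m$ and generic weights. Under any fixed topology, no set of two or more misbehaving agents would be detectable.

### A. Detectable Attacks

*Trees.* Root a tree at $m$. Let the leaves misbehave, and let every other agent have exactly $s$ children. All the sums in (18) equal one, so $K$ is detectable. Here $|K|=1+(s-1)|H|$, which attains the bound of Proposition 1 iii). With two topologies, a majority of the agents misbehave.

*Grids.* Let $G$ be a rectangular grid with both sides at least two, and let $s=2$. Let $K\not\ni m$ be any set whose members are at mutual distance at least seven. Such a set can have $n/49-1$ or more members.

A path through $k\in K$ can be rerouted inside the $3\times3$ window around $k$. So $G-K$ is connected, and every $k$ has a healthy path.

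Fix $j\in H$. For each $k\in K$, let $k'$ be a neighbor of $k$ one step closer to $j$. The $\ell_1$-balls of radius two in $\mathbb Z^2$ around the points $k'$ are disjoint. By the triangle inequality, the sum of $2^{-\|y-j\|_1}$ over the ball around $k'$ is at least
$$5\cdot2^{-\|k'-j\|_1}=10\cdot2^{-\operatorname{dist}(k,j)}.$$
The sum over all of $\mathbb Z^2$ is $9$. Hence $\sum_k2^{-\operatorname{dist}(k,j)}\le9/10$.

By Corollary 1, $K$ is detectable with two topologies. By Theorem 2, it is strongly detectable with three.

*A detour.* Let $s=2$. Join three misbehaving agents $k_1,k_2,k_3$ to a healthy neighbor $u$ of $m$. The sum (18) at $u$ is $3/2$, so $K$ is not detectable.

Now add a path $k_3,w,v,m$ through two new healthy agents. Route $k_1$ and $k_2$ through $u$, and route $k_3$ along the new path. This flow has value $5/8$. Take
$$p_m=1,\qquad p_u=p_v=\tfrac12,\qquad p_w=q_u=\tfrac14,\qquad p_{k_i}=\tfrac18,$$
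with $q=p$ at $m$, $v$ and $w$. This $\tfrac18$-potential also costs $5/8$. By (9), condition (6) holds. So a route that is not shortest can make $K$ detectable.

### B. Undetectable Attacks

Let $G$ be complete and $|K|>s$. Any $s$ misbehaving agents already deliver the largest possible value, which is one. So some maximum flow has idle supply, and $K$ is not detectable.

Here every link changes its weight, so the component condition of [1] holds. That condition therefore does not extend from exponential signals to causal attacks. Comparison with the tree example also shows that adding links can destroy detectability. For a given $K$, special weights, such as zeros on some links, can thus do better than generic ones.

## VII. Conclusion

This paper studied topology switching against an attacker who knows everything except the future of the switching signal. For $s$ generic weightings of a graph and true initial data, the disjoint paths of the fixed-topology theory are replaced exactly by flows with gain $1/s$. The result has two consequences for design.

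- A unit of supply routed over $d$ links uses only $s^{-d}$ of the capacity of a monitored agent. So one monitored agent can cover a positive fraction of a sparse network.
- Against the worst placement outside $M$, in a sufficiently large and well-connected graph, $s$ topologies multiply the capacity of the monitored set by exactly $s$.

Three problems remain open: closing the gap of one topology in Theorem 2, treating topologies with different link sets or with links that cannot be reweighted, and bounding the detection delay under noise. The constant $\theta$ in (21) is not explicit, and may be very small for distant attackers.

## Appendix A: Proof of Proposition 1

Consider a stealthy attack. Suppose that $e^\sigma(t)\in\mathcal Z_\ell$ for all $\sigma$ and $t$, as is true for $\ell=0$. Then $\dot e$ and $\ddot e$ lie in $\mathcal Z_\ell$ almost everywhere. By (2) and right-continuity, $L_{\sigma(t)}e^\sigma(t)\in\mathcal Z_\ell+\mathbb R^K$ for all $t$.

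Given $\sigma$, $t$ and $r$, let $\sigma'$ agree with $\sigma$ before $t$ and equal $r$ from $t$ on. Causality gives $e^{\sigma'}(t)=e^\sigma(t)$. Hence $L_re^\sigma(t)\in\mathcal Z_\ell+\mathbb R^K$ for every $r$, so $e^\sigma(t)\in\mathcal Z_{\ell+1}$. By induction, $e$ stays in $\mathcal Z$, and so does $\dot e$.

With $b=g-F_\sigma e$, equation (2) becomes
$$\ddot e+\gamma\dot e=(F_\sigma-L_\sigma)e+b.$$
Thus $b\in\mathcal Z\cap\mathbb R^K$. Conversely, such a $b$ and $z(0)\in\mathcal Z\times\mathcal Z$ keep $e$ in $\mathcal Z\subseteq\mathcal Z_0$. This proves i), and ii) follows by uniqueness of solutions.

For iii), let $c=\operatorname{codim}(\mathcal Z+\mathbb R^K)\le|H|$. Since $\mathcal Z$ is a fixed point of (3), $\operatorname{codim}\mathcal Z\le|M|+sc$. If $\delta=0$, then $\operatorname{codim}\mathcal Z=c+|K|$. Hence $|K|\le|M|+(s-1)c$. ∎

## Appendix B: Proof of Lemma 2

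Assign multipliers $c_i\ge0$ to the inequalities in (4) and $q_j\in\mathbb R$ to the equalities. Put $p_j=c_j+q_j$ on $H$ and $p_k=c_k+\varepsilon$ on $K$. By linear programming duality, $\Phi(\varepsilon)$ is the minimum of
$$\sum_{k\in K}p_k+\sum_{j\in H}(p_j-q_j)$$
subject to $p\ge1$ on $M$, $p\ge\varepsilon$ on $K$, and the two families of inequalities in (8).

Apply $\chi(y)=\min(1,\max(\varepsilon,y))$ to every entry. This map is nondecreasing and $1$-Lipschitz. It satisfies $\chi(y/s)\ge\chi(y)/s$, and $\chi(y)\le y$ for $y\ge\varepsilon$. So it produces an $\varepsilon$-potential of no larger cost. This proves the first claim.

Now let $\varepsilon=s^{-N}$, and draw $\theta$ uniformly from $(1/s,1]$. Write each $y>0$ as $s^{-\ell}\xi$, with $\ell$ an integer and $\xi\in(1/s,1]$. Define
$$\psi_\theta(y)=\begin{cases}s^{-\ell},&\xi\ge\theta,\\ s^{-\ell-1},&\xi<\theta.\end{cases}$$
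This map is nondecreasing, fixes the powers of $s$, and commutes with division by $s$. It therefore sends $\varepsilon$-potentials to $\varepsilon$-potentials.

A direct computation gives $\mathbb E\,\psi_\theta(y)=y$. So rounding an optimal potential preserves its cost in expectation, and some $\theta$ gives an optimal potential of the required form. ∎

## Appendix C: Proof of Lemma 3

Let $P_d=C_d\setminus R_d$. Let $B^r_d:\mathbb R^{C_{d-1}}\to\mathbb R^{R_d}$ be the matrix of the coefficients $b^r_{ji}$. For $S\subseteq C_{d-1}$, let $\Gamma_d(S)$ be the set of agents of $R_d$ adjacent to an agent of $S$.

We choose the coefficients from the last layer to the first. Put $X_D=\mathbb R^{C_D}$. Given $X_d$, let $Y_d\subseteq\mathbb R^{R_d}$ be its image under the coordinate projection onto $\mathbb R^{C_d\cap R_d}$. Put
$$X_{d-1}=\{x\in\mathbb R^{C_{d-1}}:B^r_dx\in Y_d\text{ for all }r\}.$$
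For $Q\subseteq C_d$, write $\zeta_d(Q)=\dim(X_d\cap\mathbb R^Q)$.

Every solution of (10) has $x(w)\in X_{|w|}$. The root vector is arbitrary in $X_0\cap\mathbb R^{P_0}$. Given $x(w)\in X_{d-1}$, the vector $x(wr)$ ranges over a nonempty coset of $X_d\cap\mathbb R^{P_d}$. So the nullity is
$$\sum_{d=0}^Ds^d\zeta_d(P_d). \tag{22}$$

For $T\subseteq R_d$, the rank–nullity theorem applied to the projection gives
$$\dim(Y_d\cap\mathbb R^T)=\zeta_d\big(P_d\cup(T\cap C_d)\big)-\zeta_d(P_d). \tag{23}$$

The space $X_{d-1}$ is the kernel of the map $\mathbb R^{C_{d-1}}\to(\mathbb R^{R_d}/Y_d)^s$ induced by $B^1_d,\dots,B^s_d$. The space $Y_d$ depends only on later layers. Column $i$ of this map can be chosen freely, and independently of the other columns, in
$$U_i=\Big(\big(\mathbb R^{\Gamma_d(\{i\})}+Y_d\big)/Y_d\Big)^s.$$
For $S\subseteq C_{d-1}$, these subspaces satisfy
$$\dim\sum_{i\in S}U_i=s\Big(|\Gamma_d(S)|-\dim\big(Y_d\cap\mathbb R^{\Gamma_d(S)}\big)\Big).$$
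Choose the columns as in Lemma 1. By (23), for every $Q\subseteq C_{d-1}$,
$$\zeta_{d-1}(Q)+s\,\zeta_d(P_d)=\max_{S\subseteq Q}\Big[|S|-s|\Gamma_d(S)|+s\,\zeta_d\big(P_d\cup(\Gamma_d(S)\cap C_d)\big)\Big]. \tag{24}$$

Now choose the sets from the first layer to the last. Start with $T_0=\emptyset$. Given $T_d$, put $Q_d=P_d\cup(T_d\cap C_d)$. For $d<D$, let $S_d\subseteq Q_d$ attain the maximum in (24) for layer $d+1$ and $Q=Q_d$, and put $T_{d+1}=\Gamma_{d+1}(S_d)$. Finally, put $S_D=Q_D$. Property i) holds by construction.

For $d<D$, equation (24) reads
$$s^d\zeta_d(Q_d)+s^{d+1}\zeta_{d+1}(P_{d+1})=s^d|S_d|-s^{d+1}|T_{d+1}|+s^{d+1}\zeta_{d+1}(Q_{d+1}).$$
Sum over $d$, using $Q_0=P_0$ and $\zeta_D(Q_D)=|S_D|$. The intermediate terms cancel, and (22) becomes $\sum_ds^d(|S_d|-|T_d|)$. ∎

## Appendix D: Proof of Theorem 2

**(Necessary Condition)** Strong detectability implies detectability, and hence (6). Suppose that a component $C$ of $G-K$ has no monitored agent. Then $\mathbb R^C\subseteq\mathcal Z_0$ and $L_r\mathbb R^C\subseteq\mathbb R^C+\mathbb R^K$ for all $r$. So $\mathbb R^C\subseteq\mathcal Z$, and $K$ is not strongly detectable.

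**(Sufficient Condition)** We first recall a standard fact, with a proof. A connected graph with a marked vertex $m$ has nonnegative weights for which no Laplacian eigenvector vanishes at $m$.

Grow a spanning tree from $m$, one leaf at a time, using positive weights. Assume the claim for the current tree, and attach a leaf with weight $\eta$. Suppose that the claim fails along a sequence $\eta\to0$. The corresponding unit eigenvectors vanish at $m$, so they are not constant, and hence are orthogonal to the all-ones vector.

A limit of these vectors is a unit eigenvector for $\eta=0$ that vanishes at $m$. By the induction hypothesis, it vanishes on the old tree. It is then supported on the new leaf, which contradicts orthogonality. This proves the fact.

Now fix $L_1,\dots,L_s$ with $\delta=0$, and let $\mathcal Z$ be their subspace. Add one more Laplacian $L$. The subspace $\mathcal Z'$ of the $s+1$ topologies is contained in $\mathcal Z$.

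The map $x\mapsto x_H$ is injective on $\mathcal Z$, and $L\mathcal Z'\subseteq\mathcal Z'+\mathbb R^K$. So $L$ induces an endomorphism of $\mathcal Z'$. If $\mathcal Z'\ne\{0\}$, an eigenvector of this endomorphism gives
$$0\ne x\in\mathcal Z\otimes\mathbb C,\qquad (Lx)_H\in\mathbb C\,x_H. \tag{25}$$

Since $x_H\ne0$, the last condition is the vanishing of the $2\times2$ minors of $[\,(Lx)_H\ \ x_H\,]$. These minors are homogeneous in $x$. By the main theorem of elimination theory, the weights of $L$ for which (25) has a solution form an algebraic subset of $\mathbb C^E$.

This subset is proper. Give weight zero to all links that meet $K$. On each component of $G-K$, use the fact above with a monitored agent as the marked vertex, which (19) permits. A solution of (25) would make $x_H$ an eigenvector of the Laplacian of $G-K$ that vanishes at every marked vertex. This is impossible.

Hence $\mathcal Z'=\{0\}$ for almost all real weights of $L$. By Theorem 1, $\delta=0$ for almost all choices of $L_1,\dots,L_s$. The set of weights with $\mathcal Z'\ne\{0\}$ is semialgebraic, so it is measurable. Fubini's theorem shows that it is null. ∎
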